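# Refunding failed tests in online multi-layer FDR control

Claude

*Autonomous unpublished manuscript*

## Abstract

When grouped hypotheses arrive in a stream, a group may fail many tests before it is discovered. We ask whether the error budget spent on those failures can be returned at the discovery. The modified multi-layer LOND rule of Wang and Dai (2025) does this implicitly, through an index that moves backwards, and its false discovery rate (FDR) control was stated without proof. We show that its validity has a sharp threshold. Suppose one layer consists of the individual hypotheses and the spending sequence is of order $k^{-\gamma}$. If $\gamma$ is below the golden ratio, the worst-case group FDR is one at every nominal level $\alpha$. Otherwise it is $(1+o(1))\alpha$ as $\alpha\to0$. We then give procedures that refund every failed test of a discovered group and have finite-sample error control in every layer. They charge compound interest to undiscovered groups, and we prove that this charge is essentially unavoidable. On some weak-signal streams the refund gives power close to one, while every rule that pays test by test has a bounded expected number of discoveries.

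## 1 Introduction

Consider a screen in which each siRNA is tried with many delivery capsules. An effective siRNA may fail with dozens of capsules before one succeeds, and an online FDR procedure is charged for every attempt. At the siRNA level the attempts produced a single discovery, and that siRNA can never add another error. It is natural to ask for the charges back.

The question comes from a formula of Wang and Dai (2025). They extended $\alpha$-investing (Foster and Stine, 2008), LOND and LORD (Javanmard and Montanari, 2015, 2018) to several partitions at once, giving an online counterpart of the p-filter (Barber and Ramdas, 2017). In a remark they propose to index the LOND spending sequence by

$$\kappa=\#\{\text{hypotheses in undiscovered groups}\}+\#\{\text{discovered groups}\}.$$

They state that FDR control is retained and omit the proof. In words, they describe $\kappa$ as the number of tests performed. That number never decreases, and the usual LOND argument covers it. The formula, however, decreases when a group with several failures is discovered, so it refunds those failures. We study the formula.

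Other forms of recycling are known. Fallback procedures pass on the level of a rejected hypothesis, for familywise error (Tian and Ramdas, 2021) and for FDR in a finite ordered family (Grandhi et al., 2026). SAFFRON (Ramdas et al., 2018) waives the charge of a test with a small p-value. SCORE (Kuang et al., 2026) returns the overshoot of a successful e-value, up to the cost of that test. Xu et al. (2026) improve e-LOND by closure and by transferring surplus evidence. Asynchronous procedures (Zrnic et al., 2021) can treat a group as one long experiment, at a level committed when it starts. To our knowledge, the refund of an open-ended series of failed tests has not been analysed.

Our contributions are as follows.

- We find the thresholds at which the modified LOND rule breaks down. For spending of order $k^{-\gamma}$, the critical exponent is $2$ with one layer and $(1+\sqrt5)/2$ when an individual layer is added.
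- We give fully refunding versions of LOND and $\alpha$-investing that control FDR or modified FDR (mFDR) in all layers. They need neither independence nor monotonicity.
- We show that every fully refunding budget must obey our constraint, up to a factor $1+O(\alpha)$.
- We prove an unbounded power gain over rules that pay test by test.

Section 2 sets up the problem, Section 3 gives the algorithms and Section 4 states the results. Section 5 works through an example and Section 6 discusses limitations. Proofs are in Appendix A.

## 2 Model Framework

Hypotheses $H_1,H_2,\dots$ arrive with p-values $p_1,p_2,\dots$, and $\mathcal F_t$ is the history through time $t$. Put $\theta_t=0$ if $H_t$ is a true null and $\theta_t=1$ otherwise. There are $M$ partitions, called layers, and $g_t^m$ is the group of $H_t$ in layer $m$. As in Wang and Dai (2025), the labels and the $\theta_t$ are nonrandom. The procedure learns each label on arrival.

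A group is *discovered* once one of its members is rejected. Layer $m$ is *pending* at time $t$ if $g_t^m$ has not yet been discovered. Each pending layer supplies a predictable level $a_t^m\ge0$, and $H_t$ is rejected if $p_t\le a_t^m$ for all pending $m$. Otherwise the test *fails* in all pending layers.

A group is *null at time $n$* if all its members up to time $n$ are true nulls. Let $R^m(n)$ count the discovered groups in layer $m$, and let $V^m(n)$ count those that are null at time $n$. For $\eta>0$, define

$$\mathrm{FDP}^m(n)=\frac{V^m(n)}{R^m(n)\vee1},\qquad \mathrm{FDR}^m(n)=\mathbb E\,\mathrm{FDP}^m(n),\qquad \mathrm{mFDR}_\eta^m(n)=\frac{\mathbb EV^m(n)}{\mathbb ER^m(n)+\eta}.$$

We drop $m$ when the layer is clear. The *open tests* at time $t$ are

$$U(t)=\{j\le t:\ g_j\text{ is undiscovered at time }t\}.$$

The *rank* and the *clock* of a pending test are

$$r_t=R(t-1)+1,\qquad \kappa_t=r_t+|U(t-1)|.$$

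This clock is Wang and Dai's index, evaluated with the decisions available before $H_t$ is tested.

Throughout, $\alpha\in(0,1)$. The spending sequence $(b_k)$ is positive and nonincreasing with sum one, and $B_r=\sum_{k\ge r}b_k$.

## 3 Algorithms

### 3.1 Multi-layer LOND with refunds

The *modified LOND* rule uses the level

$$a_t=\alpha r_tb_{\kappa_t}\tag{1}$$

in each pending layer. Our correction keeps the same clock, but discounts the level by the amount the group would get back.

**Algorithm 1 (multi-layer refund LOND).** Give every group a balance $D_g=0$. At time $t$:

1. In each pending layer, put $g=g_t$, $d_t=\alpha b_{\kappa_t}$ and
$$a_t=\frac{r_td_t}{1+r_t(D_g+d_t)}.\tag{2}$$
2. If $H_t$ is rejected, erase the balances of the newly discovered groups.
3. Otherwise, in each pending layer, replace $D_g$ by $D_g+d_t$.

### 3.2 Multi-layer $\alpha$-investing with refunds

The *odds* of an undiscovered group are

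$$O_g(t)=\prod_{j\le t:\,g_j=g}(1-a_j)^{-1}-1.$$

After one failure this is Foster and Stine's charge $a/(1-a)$. After several failures the charges compound.

**Algorithm 2 (multi-layer refund $\alpha$-investing).** In each pending layer, choose any predictable $a_t\in[0,1)$ such that, should the test fail,

$$\sum_{g\text{ undiscovered}}O_g(t)\le\alpha\{R(t-1)+\eta\}.\tag{3}$$

A discovered group leaves the sum, so its refund is complete.

The *FDR version* has parameters $\alpha'\in[\alpha/2,\alpha)$ and $\lambda\in(0,1]$. Put

$$\omega=\frac{\alpha-\alpha'}2,\qquad r_0=\Big\lceil\frac1{\omega\log(1+\lambda)}\Big\rceil,\qquad h(x)=\frac{-\log(1-\lambda x)}{\log(1+\lambda)},$$

with $h(x)=\infty$ for $x\ge1/\lambda$. Replace (3) by

$$\sum_{g\text{ undisc.}}O_g(t)\le\omega\ \ \text{ if }r_t<r_0,\qquad\quad \sum_{g\text{ undisc.}}h(O_g(t))\le\alpha'r_t\ \ \text{ if }r_t\ge r_0.\tag{4}$$

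The choice $a_t=0$ is always feasible, because $h$ is superadditive and $h(\omega)\le\alpha'r_0$. Since $h(x)\to x$ as $\lambda\to0$, constraint (4) approximates (3) after a warm-up.

## 4 Theoretical Results

**Assumption 1.** If $\theta_t=0$, then $\mathbb P(p_t\le u\mid\mathcal F_{t-1})\le u$ for all $u\in[0,1]$.

**Remark.** Our error bounds use only that a true null is rejected with conditional probability at most $a_t^m$, for each pending $m$. This is the first half of Wang and Dai's Assumption 1. Our counterexamples use independent uniform null p-values.

### 4.1 When the modified LOND rule is valid

For rule (1), define

$$W(\alpha)=\sup\mathrm{FDR}^m(n),\qquad \Lambda(\alpha)=\lim_{s\to\infty}\sup\mathbb E\big[\mathrm{FDP}^m(n)\,\mathbf 1\{R^m(n)\ge s\}\big].$$

The suprema run over $n$, $m$ and all streams that satisfy Assumption 1 and have the layers specified in the theorem. Thus $W$ is the worst-case FDR, and $\Lambda$ is the worst-case contribution of long discovery lists.

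**Theorem 1.** *Let $M=1$, and suppose $rB_r/\log r\to c\in[0,\infty]$.*

*(a) If $\alpha c>1$, then $W(\alpha)=\Lambda(\alpha)=1$.*

*(b) If $\alpha c<1$, then $\Lambda(\alpha)=0$.*

*(c) If $c<\infty$, then $W(\alpha)/\alpha\to1$ as $\alpha\to0$.*

For $b_k\asymp k^{-\gamma}$, the rule therefore breaks down exactly when $\gamma<2$. Wang and Dai's simulations also include the layer of individual hypotheses. Its clock never moves backwards, and this shifts the threshold.

**Theorem 2.** *Let $M\ge2$, let layer 1 consist of singletons, and let $b_k\asymp k^{-\gamma}$ with $\gamma>1$. Put $\varphi=(1+\sqrt5)/2$.*

*(a) If $\gamma<\varphi$, then $W(\alpha)=\Lambda(\alpha)=1$ for every $\alpha$.*

*(b) If $\gamma\ge\varphi$, then $\Lambda(\alpha)=0$ for every $\alpha$, and $W(\alpha)/\alpha\to1$ as $\alpha\to0$.*

Part (a) needs only the lower bound on $b_k$. It therefore covers two standard choices: $b_k\propto\log(k\vee2)/(ke^{\sqrt{\log k}})$ from Javanmard and Montanari (2018), and $b_k\propto k^{-1.6}$ from Ramdas et al. (2018).

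The intuition for the constant is as follows. A null group of size $L$ is likely to be discovered if it is tested at levels well above $1/L$. After $r$ discoveries, the group layer allows this for $L$ up to about $r^{1/(\gamma-1)}$. The individual layer can sustain level $1/L$ for about $L^{1/(\gamma-1)}$ steps. This leaves room for about $r^\nu$ false groups, where

$$\nu=\frac{2-\gamma}{(\gamma-1)^2}.\tag{5}$$

They outnumber the $r$ earlier discoveries when $\nu>1$, that is, when $\gamma^2<\gamma+1$.

### 4.2 Error control with full refunds

**Theorem 3.** *Under Assumption 1, the following hold for every layer $m$ and time $n$.*

*(a) Algorithm 1 has $\mathrm{FDR}^m(n)\le\alpha$, whatever the decay of $(b_k)$.*

*(b) Algorithm 2 has $\mathrm{mFDR}^m_\eta(n)\le\alpha$.*

*(c) The FDR version of Algorithm 2 has $\mathrm{FDR}^m(n)\le\alpha$.*

The upper bounds in Theorems 1–3 rest on one lemma, which bounds false discoveries using only the groups that were not discovered. Fix a layer and a time $n$. Let $I_t$ indicate that a group null at time $n$ is discovered at time $t$.

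**Lemma 1.** *Let $\sigma\le\tau\le n$ be stopping times and let $\bar a<1$ be a constant. For pending $t\in(\sigma,\tau]$, let $w_t\in[0,1]$ and $a_t\in[0,\bar a]$ be predictable. Suppose $a_t$ bounds the conditional rejection probability whenever $\theta_t=0$. Start all balances at zero at time $\sigma$, and after a failed test of $g$ update*

$$D_g\leftarrow\frac{D_g+w_ta_t}{1-a_t}.\tag{6}$$

*Then*

$$\mathbb E\sum_{\sigma<t\le\tau}w_tI_t\ \le\ \mathbb E\sum_{g\text{ undiscovered at }\tau}D_g(\tau).$$

The lemma is a weighted form of the product-limit martingale of survival analysis. Odds of unrejected hypotheses also underlie the offline procedure of Gavrilov et al. (2009), whose critical values for $N$ hypotheses solve $(N-i+1)c_i/(1-c_i)=\alpha i$. Part (c) adapts the exponential supermartingale method of Katsevich and Ramdas (2020) and Xu and Ramdas (2022).

### 4.3 Compound interest is necessary

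Take $M=1$. A *record* lists the undiscovered groups in order, each with the sequence of positive levels at which it has failed. Tests at level zero are free and unrecorded. Write $O(\ell)$ for the total odds of a record $\ell$.

A *fully refunding budget* is a nested sequence $\mathcal L_0\subseteq\mathcal L_1\subseteq\cdots$ of sets of records with levels in $(0,1)$. Each set must be closed under deleting the last test of the last group. A procedure *obeys* the budget if it uses a positive level only when the record resulting from failure lies in $\mathcal L_{R(t-1)}$. Such a budget remembers nothing about discovered groups except their number. Constraint (3) is one example.

**Theorem 4.** *Suppose every procedure obeying a fully refunding budget has $\mathrm{mFDR}_\eta\le\alpha$ at all times, on all independent streams with uniform nulls. Then*

$$O(\ell)\le\frac{\alpha(s+\eta)}{1-\alpha}\qquad\text{for all }s\ge0,\ \ell\in\mathcal L_s.$$

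*If instead every such procedure has $\mathrm{FDR}\le\alpha<1/2$, then $O(\ell)\le\alpha(s+1)/(1-2\alpha)$.*

The theorem assumes no additive form for the budget.

### 4.4 What refunds gain

Take $M=1$ again. Call a procedure a *per-test rule* if it works as follows. Using the past, it chooses a set $\Gamma_t\subseteq[0,1]$ of values of $p_t$ that would give a new group discovery. It also chooses a charge function $c_t\ge0$. These satisfy

$$\int_0^1c_t(u)\,du\ge|\Gamma_t|,\qquad \sum_{t\le n}c_t(p_t)\le\alpha\{R(n)+\eta\}\quad\text{for all }n.$$

Run on the pending hypotheses, $\alpha$-investing, LOND, Wang and Dai's LORD and SAFFRON are per-test rules. So are the SCORE rules, with e-values computed from $p_t$. The set $\Gamma_t$ may combine $p_t$ with earlier p-values in any way.

Let $f$ be a density on $[0,1]$ with $f\ge1+\varepsilon$ near zero for some $\varepsilon>0$, and with $\chi=\sup f/\inf f<1/\alpha$. Consider an independent stream that begins with $s$ non-null singletons having $p=0$. It then repeats a cycle of $K$ null singletons with uniform p-values, followed by one non-null group of $L$ p-values with density $f$. Here $K$ is arbitrary, so almost all groups may be null.

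**Theorem 5.** *(a) For all $n$, $K$ and $L$, every per-test rule has*

$$\mathbb ER(n)\le\frac{s+\chi\alpha\eta}{1-\chi\alpha}.$$

*(b) For every $K$ and $\xi>0$, the FDR version of Algorithm 2 can be tuned so that the following holds for all sufficiently large $L$ and $s$. With probability at least $1-\xi$, the limiting fraction of non-null groups discovered is at least $1-\xi$.*

Part (a) is an online form of the criticality phenomenon of Chi (2007).

## 5 Numerical Illustration

The figures here are calculated, not simulated. Take one layer, $\alpha=0.1$ and $b_k=k^{-1/2}-(k+1)^{-1/2}$. After $s=62{,}500$ true discoveries with no open tests, present null groups one after another, giving the group of rank $r$ exactly $3r$ members.

Under (1), if all earlier groups have been discovered, the levels available to this group sum to $0.05\sqrt r$. The probability that any null group ever escapes discovery is at most

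$$\int_s^\infty e^{-0.05\sqrt r}\,dr=800(1+12.5)e^{-12.5}<0.05.$$

The FDR thus exceeds $0.47$ after $s$ null groups, and eventually exceeds $0.95$.

The first null group escapes (1) with probability below $4\times10^{-6}$. It escapes Algorithm 1 with probability about $1/13.5$. Groups that escape keep the clock advanced, and by Theorem 3 the FDR stays at most $0.1$.

The failure of (1) needs heavily tested groups. If the levels within each group always sum to at most $A<1$, then Lemma 1 and (8) below give $\mathrm{FDR}\le\alpha/(1-A)$. This is consistent with the good behaviour that Wang and Dai report for groups of ten.

## 6 Discussion

Failed tests of a discovered group can be refunded in full, provided undiscovered groups pay compound interest. Without interest, validity depends on the tail of the spending sequence. Three limitations should be noted.

First, Algorithm 1 does not uniformly improve ordinary LOND, since interest lowers the levels of a heavily tested group. Also, Theorem 5(a) concerns per-test rules only. It does not cover closure-based methods, or methods that assign each group one sequential test at a precommitted level.

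Second, above the thresholds we prove $W(\alpha)=(1+o(1))\alpha$ for rule (1), not $W(\alpha)\le\alpha$. Exact control is supplied by Algorithm 1.

Third, the set of null groups must not react to the decisions. The proof of Theorem 3 allows predictably chosen labels if each group's null status is fixed beforehand. Suppose, however, that a signal with $p=0$ is appended to a null group only when that group has escaped discovery. Under Algorithm 1, a long enough null group of rank $r$ escapes with probability at most $1/(1+\alpha rB_r/2)$. Every group is then discovered, and the FDR tends to one whenever $rB_r\to\infty$.

## Appendix A: Technical Proofs

Fix a layer and a time $n$. Let $\mathcal N$ be the nonrandom set of groups null at time $n$. Let $T_r$ be the time of the $r$th discovery, with $T_r=\infty$ if there is none.

### Proof of Lemma 1

For $\sigma\le t\le\tau$, put

$$X_t=\sum_{\sigma<j\le t}w_jI_j-\sum_{g\in\mathcal N\text{ undiscovered at }t}D_g(t).$$

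This process is bounded, and $X_\sigma=0$. It changes only at a pending test of a group in $\mathcal N$, and such a test has $\theta_t=0$.

Let $D$ be the group's balance and $q\le a_t$ the conditional rejection probability. A rejection raises $X$ by $w_t+D$. A failure lowers it by $a_t(w_t+D)/(1-a_t)$. The conditional mean increment is therefore

$$(w_t+D)\,\frac{q-a_t}{1-a_t}\le0.$$

Since $\{\sigma<t\le\tau\}\in\mathcal F_{t-1}$, we get $\mathbb EX_\tau\le0$. Adding the nonnegative balances of groups outside $\mathcal N$ finishes the proof. ∎

### Four elementary facts

If $j_1<j_2<\cdots$ belong to $U(t)$, then $j_1,\dots,j_{k-1}\in U(j_k-1)$. Hence

$$\kappa_{j_k}\ge r_{j_k}+k-1\ge k,\qquad\text{and so}\qquad\sum_{j\in U(t)}b_{\kappa_j}\le1.\tag{7}$$

Next, in Lemma 1 let $J=U(\tau)\cap(\sigma,\tau]$. Suppose the levels $a_j$, $j\in J$, sum to at most $A<1$ within each group. Iterating (6) and using $\prod(1-a_j)\ge1-\sum a_j$ gives

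$$\sum_{g\text{ undisc.}}D_g(\tau)\le\frac1{1-A}\sum_{j\in J}w_ja_j.\tag{8}$$

If $w\equiv1$, then $1+D_g$ is the product of $(1-a_j)^{-1}$ over the tests of $g$ in $J$. We have $\sum x_g\le\prod(1+x_g)-1$ for $x_g\ge0$, and $-\log(1-a)\le a/(1-\bar a)$. Thus

$$\sum_{g\text{ undisc.}}D_g(\tau)\le\exp\Big(\frac1{1-\bar a}\sum_{j\in J}a_j\Big)-1.\tag{9}$$

Finally, $I_t=1$ implies $R(n)\ge r_t$, so

$$\mathrm{FDP}(n)\le\sum_{t\le n}I_t/r_t.\tag{10}$$

### A reduction for Theorems 1 and 2

Let $u_0<u_1<\cdots$ be positive integers. Let $V_j=\sum_{t\le n}I_t\mathbf 1\{u_j<r_t\le u_{j+1}\}$.

**Lemma 2.** *For rule (1), suppose $\mathbb EV_j\le\alpha e_ju_j$ for all $j\ge j_0$, all $\alpha\le\alpha_0$, and all streams, layers and $n$. Suppose the constants $e_j$ are summable. Then $\Lambda(\alpha_0)=0$, and $W(\alpha)/\alpha\to1$ as $\alpha\to0$.*

*Proof.* For $i\ge j_0$,

$$\mathbb E\big[\mathrm{FDP}(n)\mathbf 1\{R(n)\ge s\}\big]\le\frac{u_i}s+\alpha\sum_{j\ge i}e_j.$$

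Letting $s\to\infty$ and then $i\to\infty$ gives $\Lambda(\alpha_0)=0$.

Now suppose $\alpha u_i<1$. Apply Lemma 1 with $\sigma=0$, $\tau=T_{u_i}\wedge n$ and $w_t=1/r_t$. By (7), $\sum_Jw_ja_j\le\alpha$ and $\sum_Ja_j\le\alpha u_i$. Then (8) and (10) give

$$W(\alpha)\le\frac\alpha{1-\alpha u_i}+\alpha\sum_{j\ge i}e_j.$$

Letting $\alpha\to0$ and then $i\to\infty$ shows that $\limsup W(\alpha)/\alpha\le1$.

For the lower bound, let every layer consist of singletons and let all p-values be independent uniform nulls. Until the first rejection, the level at time $t$ is $\alpha b_t$. Hence $W(\alpha)\ge1-\prod_t(1-\alpha b_t)\ge1-e^{-\alpha}$. ∎

### Proof of Theorem 1

**(a)** Start with $s$ non-null singletons having $p=0$. For $r=s+1,\dots,s+N$, append a null group of $L_r$ consecutive independent uniform p-values, where $L_r$ satisfies $\alpha rB_{r+L_r}\le1$.

If all earlier groups have been discovered, the $k$th test of group $r$ has level $\alpha rb_{r+k-1}$. The group then escapes with probability at most

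$$\exp\{-\alpha r(B_r-B_{r+L_r})\}\le e^{1-\alpha rB_r}.$$

These bounds are summable because $\alpha c>1$. At the end of the stream,

$$\mathrm{FDR}\ge\frac N{N+s}\Big(1-\sum_{r>s}e^{1-\alpha rB_r}\Big).$$

Let $N\to\infty$ and then $s\to\infty$. Since $R\ge s$ on this stream, $W(\alpha)=\Lambda(\alpha)=1$.

**(b), (c)** Fix $\alpha_0\in(0,1)$ with $\alpha_0c<1$. Choose $\delta>0$ and $\rho$ with $\alpha_0(1+\delta)c<\rho<1$. Put $u_0=1$ and $u_{j+1}=\lceil(1+\delta)u_j\rceil$.

Write $u=u_j$ and $v=u_{j+1}$. Tests with rank in $(u,v]$ have level at most $\bar a=vb_u$. This tends to zero, since $ub_u\le2B_{\lceil u/2\rceil}$. By (7), the levels of those that are open at any given time sum to at most $\alpha vB_u$. For large $j$,

$$\frac{\alpha_0vB_u}{1-vb_u}\le\rho\log u.$$

Apply Lemma 1 with $\sigma=T_u\wedge n$, $\tau=T_v\wedge n$ and $w\equiv1$. By (9) and convexity of the exponential, for $\alpha\le\alpha_0$,

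$$\mathbb EV_j\le\exp\{(\alpha/\alpha_0)\rho\log u\}-1\le(\alpha/\alpha_0)u^\rho.$$

Lemma 2 applies with $e_j=u_j^{\rho-1}/\alpha_0$. ∎

This bound on $\mathbb EV_j$ also holds in each layer when $M>1$, because the layer's own level still bounds the null rejection probability.

### Proof of Theorem 2

In layer 1 every hypothesis is pending and $\kappa_t^1=t$. Define $\nu$ by (5).

**(a)** Here $\nu>1$ and $1/(\gamma-1)>1$. Taking $y$ close to $1/(\gamma-1)$, we can choose

$$1<z\le y<\frac1{\gamma-1},\qquad z<y\,\frac{2-\gamma}{\gamma-1}.$$

Put $N=\lceil s^z\rceil$, $L=\lceil s^y\rceil$ and $Q=NL$, so that $s\le N\le L$.

Let layers $2,\dots,M$ coincide. The first $Q$ hypotheses are non-null, have $p=0$ and form $s$ groups. The next $Q$ are independent uniform nulls and form $N$ consecutive groups of size $L$.

In the second half, the level in layer 1 is at least $\alpha Qb_{2Q}$. If all earlier groups have been discovered, the group clock is at most $s+N+L\le3L$, so the group level is at least $\alpha sb_{3L}$. The current group then escapes with probability at most

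$$\exp\{-\alpha L\min(Qb_{2Q},\,sb_{3L})\}\le\exp(-c_1\alpha s^{\beta}).$$

Here $c_1>0$ is a constant, and

$$\beta=\min\{\,y(2-\gamma)-z(\gamma-1),\ 1-y(\gamma-1)\,\}>0.$$

Therefore

$$\mathrm{FDR}^2(2Q)\ge\frac N{N+s}\big(1-Ne^{-c_1\alpha s^\beta}\big)\to1\qquad(s\to\infty).$$

Since $R^2(2Q)\ge s$, both claims follow.

**(b)** If $\gamma\ge2$, then $rB_r$ is bounded, and the proof of Theorem 1 applies with $c=0$. So let $\varphi\le\gamma<2$, which gives $0<\nu\le1$.

Choose $C$ with $b_k\le Ck^{-\gamma}$. Then $a_t^1\le\alpha Ct^{1-\gamma}$. Fix a layer $m$ and take $u=u_j=2^j$. For a small constant $\epsilon>0$ chosen below, put

$$x=\epsilon\Big(\frac{(\log u)^\gamma}u\Big)^{1/(\gamma-1)},\qquad t_u=\big\lceil(C/x)^{1/(\gamma-1)}\big\rceil.$$

Take $j$ large enough that $x\le1/2$. We split $V_j$ at time $t_u$.

*Times $t\le t_u$.* A false group discovery requires the rejection of a true null. These times therefore contribute at most

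$$\sum_{t\le t_u}\alpha Ct^{1-\gamma}\le\frac{\alpha C\,t_u^{2-\gamma}}{2-\gamma}\le\alpha C'\Big(\frac u{(\log u)^\gamma}\Big)^\nu$$

to $\mathbb EV_j$, where $C'$ depends only on $C$, $\gamma$ and $\epsilon$.

*Times $t>t_u$.* Apply Lemma 1 with

$$\tau=T_{2u}\wedge n,\qquad \sigma=(T_u\vee t_u)\wedge\tau,\qquad w\equiv1,\qquad a_t=\min(a_t^1,a_t^m).$$

By (7), the $k$th test in $J$ has $a_t\le\alpha\min(x,2Cuk^{-\gamma})$. Hence

$$\sum_{t\in J}a_t\le\alpha\int_0^\infty\min(x,2Cuk^{-\gamma})\,dk=\frac{\alpha\gamma}{\gamma-1}(2Cu)^{1/\gamma}x^{1-1/\gamma}.$$

The right side is a constant times $\alpha\epsilon^{1-1/\gamma}\log u$. Choose $\epsilon$ so that it is at most $(\alpha\nu/4)\log u$. By (9) with $\bar a=1/2$, these times contribute at most $u^{\alpha\nu/2}-1\le\alpha u^{\nu/2}$.

Together, the two parts give $\mathbb EV_j\le\alpha e_ju_j$ for every $\alpha\in(0,1)$, with

$$e_j=C'\,2^{j(\nu-1)}(j\log2)^{-\gamma\nu}+2^{j(\nu/2-1)}.$$

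This sequence is summable when $\nu<1$. It is also summable when $\nu=1$, because $\gamma>1$. Lemma 2 completes the proof. ∎

### Proof of Theorem 3

In all three procedures, the levels up to time $n$ are bounded away from one, so Lemma 1 applies.

**(a)** Take $\sigma=0$, $\tau=n$ and $w_t=1/r_t$. Dropping subscripts, (2) gives

$$1-a=\frac{1+rD}{1+r(D+d)},\qquad D+\frac ar=\frac{(D+d)(1+rD)}{1+r(D+d)}.$$

So update (6) is $D\leftarrow D+d$, and the balances of the lemma are those of Algorithm 1. By (7) their total is $\alpha\sum_{j\in U(n)}b_{\kappa_j}\le\alpha$. Now apply (10).

**(b)** Take $\sigma=0$, $\tau=n$ and $w\equiv1$, so that $D_g=O_g$. A discovery removes a term from the sum in (3) and increases $R$. The total odds at time $n$ are therefore at most $\alpha\{R(n)+\eta\}$. Lemma 1 gives $\mathbb EV(n)\le\alpha\{\mathbb ER(n)+\eta\}$.

**(c)** Put $S_t=\sum_{j\le t}I_j$ and

$$Z_t=(1+\lambda)^{S_t}\prod_{g\in\mathcal N\text{ undiscovered at }t}\{1-\lambda O_g(t)\}.$$

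By (4), $Z_t>0$. Consider a pending test of a group in $\mathcal N$ with odds $O$, level $a$ and conditional rejection probability $q\le a$. A failure changes the odds to $O'=(O+a)/(1-a)$, and

$$q(1+\lambda)+(1-q)(1-\lambda O')\le a(1+\lambda)+(1-a)(1-\lambda O')=1-\lambda O.$$

Thus $(Z_t)_{t\le n}$ is a supermartingale with $Z_0=1$.

Let $X=\max_{0\le t\le n}\log Z_t/\log(1+\lambda)\ge0$. Ville's inequality, $\mathbb P(\max_tZ_t\ge z)\le1/z$, gives $\mathbb EX\le1/\log(1+\lambda)\le\omega r_0$. By the definition of $h$,

$$S_t\le X+\sum_{g\text{ undisc.}}h(O_g(t)).$$

If $R(n)\ge r_0$, use this inequality at $t=T_{R(n)}$. There $r_t=R(n)$ and $S_t=V(n)$. The sum is no larger than it would have been after a failure, so it is at most $\alpha'R(n)$. Hence $\mathrm{FDP}(n)\le\alpha'+X/r_0$.

If $R(n)<r_0$, then $\mathrm{FDP}(n)$ is at most the number of false discoveries of rank below $r_0$. By (4) and Lemma 1, with $\sigma=0$, $\tau=T_{r_0-1}\wedge n$ and $w\equiv1$, that number has mean at most $\omega$.

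Adding the two cases gives $\mathrm{FDR}(n)\le\alpha'+2\omega=\alpha$. ∎

### Proof of Theorem 4

Let $\ell\in\mathcal L_s$ have $k$ groups, with odds $O_1,\dots,O_k$ and total $O>0$. We rebuild $\ell$ from null groups by repeated attempts.

The stream begins with $s$ non-null singletons having $p=0$, which are rejected at level zero. For each $i=1,\dots,k$ it then contains $N$ consecutive null groups, each as long as the $i$th level sequence of $\ell$.

The procedure applies the $i$th sequence to these groups in turn until one escapes discovery. It gives level zero to the rest of that batch. If all $N$ groups of a batch are discovered, it uses level zero from then on.

Discovered groups leave the record. Every record that could result from a failure is therefore an initial part of $\ell$, and lies in $\mathcal L_s\subseteq\mathcal L_{R(t-1)}$. So the procedure obeys the budget.

Each attempt in batch $i$ escapes with probability $1/(1+O_i)$. Couple the attempts across $N$. As $N\to\infty$, the number of false discoveries increases to $G=\sum_iG_i$. The $G_i$ are independent geometric variables with means $O_i$ and variances $O_i(1+O_i)$. Hence

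$$\mathbb EG=O,\qquad \mathbb EG^2\le O+2O^2.$$

Control of the mFDR gives $O\le\alpha(s+O+\eta)$, which is the first claim. Control of the FDR gives $\mathbb E[G/(s+G)]\le\alpha$, with $0/0=0$. By the Cauchy–Schwarz inequality,

$$O^2\le\mathbb E\Big[\frac G{s+G}\Big]\,\mathbb E[G(s+G)]\le\alpha O(s+1+2O).$$

This is the second claim. ∎

### Proof of Theorem 5

**(a)** Both $f$ and the uniform density lie between $\inf f$ and $\sup f$. So for $t>s$,

$$\mathbb E[R(t)-R(t-1)\mid\mathcal F_{t-1}]\le(\sup f)\,|\Gamma_t|\le\chi\,\mathbb E[c_t(p_t)\mid\mathcal F_{t-1}].$$

Summing gives $\mathbb ER(n)-s\le\chi\alpha\{\mathbb ER(n)+\eta\}$, which rearranges to the claim.

**(b)** Take $\alpha'=\alpha/2$. Choose $H$ so large that

$$e^{-H}\le\xi,\qquad \alpha'(1-e^{-H})>e^{-\varepsilon H}.$$

For small $a>0$, put $L_0=\lceil H/a\rceil$ and let $L\ge L_0$. Test the first $L_0$ members of each group at level $a$ whenever (4) permits. Use level zero otherwise.

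First analyse this rule with the constraint ignored. A non-null group escapes with probability $\pi\le e^{-(1+\varepsilon)H}$. It then has odds $O_*=(1-a)^{-L_0}-1$, which tend to $e^H-1$ as $a\to0$.

Let $Y_i$ be $\alpha'$ times the number of discoveries in cycle $i$, minus the amount that the cycle adds to $\sum h(O_g)$. If $\lambda O_*<1$, the $Y_i$ are bounded and i.i.d., and

$$\mathbb EY_1\ge\alpha'(1-\pi)-K\,h\Big(\frac a{1-a}\Big)-\pi\,h(O_*).$$

As $a,\lambda\to0$, the right side has lower limit at least $\alpha'(1-e^{-H})-e^{-\varepsilon H}>0$. Fix $a$ and $\lambda$ with $\mathbb EY_1>0$. By the strong law of large numbers, $\inf_{k\ge0}(Y_1+\dots+Y_k)$ is finite almost surely.

Within one cycle, the additional charge that could result from failures is at most $C_0=Kh(a/(1-a))+h(O_*)$. After the initial singletons, constraint (4) therefore never binds if

$$s\ge r_0\qquad\text{and}\qquad\alpha's+\inf_{k\ge0}(Y_1+\dots+Y_k)\ge C_0.$$

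For large $s$ this event has probability at least $1-\xi$, whatever the value of $L\ge L_0$. On it the constrained and unconstrained rules agree. By the strong law, the fraction of non-null groups discovered then tends to $1-\pi\ge1-\xi$. ∎
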